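# Facility Location: A Short Proof of the Distributed Trade-Off

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moscibroda and Wattenhofer showed that non-metric facility location with $m$ facilities, $n$ clients and costs at least 1 has an $O(\sqrt{k}(m\rho)^{1/\sqrt{k}}\log(m+n))$ approximation in $O(k)$ rounds. Here the network is complete bipartite, messages have $O(\log n)$ bits, and $\rho$ depends on the costs. We give a short proof of this theorem. In the same model, and for every integer $h\ge 1$, we analyze a randomized greedy algorithm that runs for $2h^2+2$ rounds. Its approximation ratio is at most $2h(mR)^{1/h}$ in expectation, and at most $(2h+\log_2 n)(mR)^{1/h}$ with probability at least $1-1/n$. One may take $R=n$ for arbitrary non-negative costs, and $R=\min\{n,\rho\}$ if all connection costs are at least 1. A deterministic version achieves the first ratio for the linear relaxation. All three bounds follow from one exponential moment inequality.

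**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** facility location, distributed approximation, greedy algorithms, random sampling

## 1. INTRODUCTION

A basic question in distributed approximation is how much solution quality a given number of communication rounds can buy. *Facility location* is a natural test case. Opening facility $i$ costs $f_i$, connecting client $j$ to it costs $c_{ij}$, and every client must be connected to an open facility at minimum total cost. When the facilities are servers or cluster heads in a network, no single node knows all these costs.

Moscibroda and Wattenhofer [11] gave the first trade-off for this problem. In a complete bipartite network with $O(\log n)$-bit messages and costs at least 1, they obtain the ratio $O(\sqrt{k}(m\rho)^{1/\sqrt{k}}\log(m+n))$ in $O(k)$ rounds. Their proof has four parts. A primal-dual algorithm, analyzed in nine lemmas, approximates the linear relaxation. Filtering and randomized rounding make the solution integral. A leader compares repeated roundings to obtain high probability. Finally, a scaling step handles small costs and replaces $\rho$ by $n$.

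In this paper, we derive all of these guarantees, in the same model, from three short lemmas about one algorithm. The algorithm raises a common price in $h$ phases. Within a phase, facilities that are profitable at the current price open with geometrically increasing probabilities. The uncovered clients can be charged the current price, and the only danger is that a client is charged by many facilities at once. We control this with the inequality
$$(1-p)^d\big((1+p)^d-1\big)\le 1-(1-p)^d .$$
It bounds a client's exponential overcharge in one step by its probability of being covered in the step before. These probabilities sum to at most 1.

The proof needs no dual updates, rounding, repetition or rescaling, and it uses no earlier result on facility location or set cover. It also gives slightly more than [11]: the logarithm disappears from the expected ratio, and in the high probability bound it is added to $\sqrt k$ instead of multiplying it.

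Section 2 reviews earlier work and identifies the ideas we borrow. Section 3 fixes the model. The algorithm is stated in Section 4 and analyzed in Section 5, and Section 6 concludes.

## 2. RELATED WORK

The sequential greedy algorithm for non-metric facility location is due to Hochbaum [6]. The nested loops in our algorithm, its tight sets, and the parameters $\rho$ and $\rho/n$ come from [11], which builds on Kuhn and Wattenhofer [9]. Testing whether the clients' surplus at a common price pays for a facility goes back to Jain and Vazirani [7]. Young [14] uses such a test, and an invariant analogous to our Lemma 5.2, in sequential and parallel algorithms for the linear relaxation. For metric costs, better distributed bounds are known [12, 5].

Avoiding LP rounding is not new. Pandit and Pemmaraju [13] derive greedy distributed algorithms for dominating set and facility location from a randomized pruning procedure based on median support. That procedure has cost ratio $O((mn)^{c/k})$ in $O(k)$ rounds, for a constant $c$. We claim no priority for saving the logarithmic factor that rounding loses.

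The work closest to ours concerns set cover. Following Berger, Rompel and Shor [1], Grunau, Mitrović, Rubinfeld and Vakilian [4] select large sets with geometrically increasing probabilities and charge $O(\mathrm{OPT})$ to each phase. Dory, Ghaffari and Ilchi [3] use this scheme to obtain the expected ratio $O(k\Delta^{2/k})$ in $O(k^2)$ rounds for weighted dominating set with maximum degree $\Delta$. See also Dhulipala et al. [2] and Ji, Pai and Pemmaraju [8]. Mitrović et al. [10] treat the fractional and the sampled versions side by side, as we do. Our algorithm is this scheme applied to the tight sets of [11].

Our contribution is the analysis, chiefly Lemma 5.3. The corresponding lemmas, [4, Lemma 7] and [3, Lemma 4.7], pass to a worst-case degree sequence and then estimate a sum of exponentials; in [4] this takes an induction with a case distinction. They bound only an expectation. Our proof compares two consecutive steps and bounds an exponential moment. The high probability result then needs none of the repetition used in [11, 2].

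## 3. MODEL

We use the model of [11]. The network is the complete bipartite graph on a set $F$ of $m$ facilities and a set $C$ of $n$ clients. In each synchronous round, $O(\log n)$ bits may be sent in each direction over each edge. Local computation is free. Facility $i$ knows $f_i\ge0$, and client $j$ knows its costs $c_{ij}\in[0,\infty]$, which need not form a metric. As in [11], a cost or a node identifier fits into one message, and hence so does $m$. We assume that the instance has a solution of finite cost, and we set
$$\rho_j=\min_{i\in F}(f_i+c_{ij}),\qquad \rho=\max_{j\in C}\rho_j .$$

The linear relaxation, with the convention $\infty\cdot 0=0$, is
$$\min\ \sum_{i} f_iy_i+\sum_{i,j}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_i x_{ij}\ge1\ \ \forall j,\qquad 0\le x_{ij}\le y_i\ \ \forall i,j. \tag{LP}$$
Its optimum is denoted by OPT, so our ratios also hold against the integer optimum. Truncating all variables at 1 preserves feasibility and does not increase the cost. Any feasible integral solution of (LP) therefore gives a facility location solution of no greater cost.

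We set $R=n$ in general. If all $c_{ij}$ are promised to be at least 1, we may instead set $R=\min\{n,\rho\}$. In either case $R\ge1$ and
$$n\rho/R\le \mathrm{OPT}. \tag{1}$$
Indeed, for each client $j$, a feasible solution costs at least $\sum_i(f_i+c_{ij})x_{ij}\ge\rho_j$. Hence $\rho\le\mathrm{OPT}$, which is (1) for $R=n$. If all $c_{ij}\ge1$, then $n\le\mathrm{OPT}$, which is (1) for $R=\rho$.

## 4. ALGORITHM

Fix an integer $h\ge1$. The algorithm has $h$ *phases* of $h$ *steps* each. Phase $s$ uses the *price* $\theta_s$, and step $t$ uses the *rate* $p_t$, where
$$\theta_s=\rho R^{s/h-1}\quad(0\le s\le h),\qquad \lambda=m^{1/h},\qquad p_t=\lambda^t/m\quad(1\le t\le h).$$
In particular, $\theta_h=\rho$ and $p_h=1$.

Let $U$ be the current set of *uncovered* clients, those with $\sum_i x_{ij}<1$. In phase $s$, the *tight set* of facility $i$ is $T_i=\{j\in U: c_{ij}\le\theta_s\}$. The facility is *active* if
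$$T_i\neq\emptyset\qquad\text{and}\qquad f_i\le\sum_{j\in T_i}(\theta_s-c_{ij}). \tag{2}$$

In step $t$, each active facility $i$ *buys* an amount $z$, which means that $y_i$ and all $x_{ij}$ with $j\in T_i$ increase by $z$. The algorithm has two versions.

- In the *fractional* version, $z=p_t$.
- In the *integral* version, $z=1$ with probability $p_t$ and $z=0$ otherwise, using a fresh independent coin.

**Algorithm 1** Facility $i$

1. **send** $f_i$ to all clients; **receive** $c_{ij}$ from each client $j$
2. **receive** $(\rho_j,m)$ from each client $j$; $\rho:=\max_j\rho_j$; $y_i:=0$; $U:=C$
3. **for** $s:=1$ to $h$, and within it **for** $t:=1$ to $h$, **do**
4. &emsp; **if** $i$ is active **then** choose $z$ as above **else** $z:=0$
5. &emsp; **if** $z>0$ **then** $y_i:=y_i+z$ and **send** OFFER to all $j\in T_i$
6. &emsp; remove from $U$ all clients from which COVERED is received

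**Algorithm 2** Client $j$

1. **send** $c_{ij}$ to each facility $i$; **receive** $f_i$ from each facility $i$
2. **send** $(\rho_j,m)$ to all facilities; $x_{ij}:=0$ for all $i$
3. **for** $s:=1$ to $h$, and within it **for** $t:=1$ to $h$, **do**
4. &emsp; for each OFFER from a facility $i$, increase $x_{ij}$ by $p_t$ (fractional) or by 1 (integral)
5. &emsp; **if** $\sum_i x_{ij}\ge1$ **then send** COVERED to all facilities

The setup takes two rounds, and each step takes two rounds of one-bit messages. The total is $2h^2+2$ rounds.

## 5. ANALYSIS

Within a phase the price is fixed and $U$ only shrinks. The terms of the sum in (2) are non-negative, so we have the following monotonicity property.

> **(M)** Within a phase, tight sets only shrink, and an inactive facility stays inactive.

We first check feasibility. Unless stated otherwise, all claims apply to both versions.

**Lemma 5.1.** *At the end of each phase, no facility is active. The final solution is feasible for (LP).*

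*Proof.* A facility that is active in the last step of a phase buys $z=1$, which covers its whole tight set and makes it inactive. All other facilities stay inactive by (M).

Every increase of $x_{ij}$ is matched by an equal increase of $y_i$, so $x_{ij}\le y_i$. Suppose that a client $j$ is uncovered at the end of phase $h$. Some facility $i$ has $f_i+c_{ij}\le\rho=\theta_h$. Then $j\in T_i$ and $f_i\le\theta_h-c_{ij}$, so $i$ is active, a contradiction. □

Let $U_s$ be the set of uncovered clients at the start of phase $s$. The next lemma shows that the optimum can pay the previous price for all of them.

**Lemma 5.2.** *For $1\le s\le h$, we have $\theta_{s-1}|U_s|\le\mathrm{OPT}$.*

*Proof.* For $s=1$ this is (1). Let $s>1$, put $\theta=\theta_{s-1}$, and write $a^+=\max\{a,0\}$. No facility is active at the end of phase $s-1$, so $\sum_{j\in U_s}(\theta-c_{ij})^+\le f_i$ for every $i$. For an optimal solution $(x^*,y^*)$ of (LP), we get
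$$\theta|U_s|\le\sum_{j\in U_s}\sum_i\theta x^*_{ij}\le\sum_{j\in U_s}\sum_i\Big(c_{ij}x^*_{ij}+(\theta-c_{ij})^+y^*_i\Big)\le\mathrm{OPT}.\qquad\square$$

It remains to bound how often a client is charged. Let the *gain* $G_{j,s}$ be the increase of $\sum_i x_{ij}$ during phase $s$.

**Lemma 5.3.** *For every client $j$, conditioned on any history before phase $s$,*
$$\mathbb E\big[2^{G_{j,s}/\lambda}\big]\le4 .$$

*Proof.* Let $d_t$ be the number of active facilities $i$ with $j\in T_i$ at the start of step $t$. Let $g_t$ be the increase of $\sum_i x_{ij}$ in that step, so that $G:=G_{j,s}=\sum_t g_t$. By (M), $m\ge d_1\ge\dots\ge d_h$. Once $j$ is covered, $d_t=g_t=0$.

*Fractional version.* Here $g_t=p_td_t$, so $g_1\le\lambda$ and $g_{t+1}\le\lambda g_t$. If $G>0$, let $\tau$ be the last step with $g_\tau>0$. The client is uncovered at the start of that step, so $g_1+\dots+g_{\tau-1}<1$. Hence $G\le g_1+\lambda(g_1+\dots+g_{\tau-1})\le2\lambda$, as required.

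*Integral version.* At most one $g_t$ is positive, so
$$2^{G/\lambda}-1=\sum_{t=1}^h\big(2^{g_t/\lambda}-1\big).$$
Given the history before step $t$, the variable $g_t$ is binomial with parameters $d_t$ and $p_t$. Since $2^u-1\le u$ for $0\le u\le1$, the conditional expectation of $2^{g_t/\lambda}$ is
$$\big(1+p_t(2^{1/\lambda}-1)\big)^{d_t}\le(1+p_t/\lambda)^{d_t}. \tag{3}$$
In particular, $\mathbb E[2^{g_1/\lambda}]\le(1+1/m)^m\le e$.

Now let $t<h$, condition on the history before step $t$, and write $p=p_t$ and $d=d_t$. If $g_t>0$, then $g_{t+1}=0$. The remaining case $g_t=0$ has probability $(1-p)^d$. For every outcome of step $t$ in that case, we apply (3) to step $t+1$, where $p_{t+1}/\lambda=p$ and $d_{t+1}\le d$. This gives
$$\mathbb E\big[2^{g_{t+1}/\lambda}-1\big]\le(1-p)^d\big((1+p)^d-1\big)\le1-(1-p)^d=\Pr[g_t>0],$$
where the second inequality uses $(1-p)(1+p)\le1$. Average over the histories and sum over $t$. The events $\{g_t>0\}$ are disjoint, so
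$$\mathbb E\big[2^{G/\lambda}\big]\le e+\sum_{t<h}\Pr[g_t>0]\le e+1<4.\qquad\square$$

We can now bound the cost ALG of the computed solution.

**Theorem 5.4.** *Consider the model of Section 3. Let $h\ge1$ be an integer, and let $R=n$, or let $R=\min\{n,\rho\}$ if all $c_{ij}\ge1$. Both versions of the algorithm compute a feasible solution of (LP) in $2h^2+2$ rounds.*

1. *The fractional version is deterministic and satisfies $\mathrm{ALG}\le2h(mR)^{1/h}\,\mathrm{OPT}$.*
2. *The integral version outputs an integral solution with $\mathbb E[\mathrm{ALG}]\le2h(mR)^{1/h}\,\mathrm{OPT}$.*
3. *With probability at least $1-1/n$, the integral version satisfies $\mathrm{ALG}\le(2h+\log_2n)(mR)^{1/h}\,\mathrm{OPT}$.*

*Proof.* The running time was counted in Section 4, and feasibility is Lemma 5.1.

Let $X_s$ be the average of $G_{j,s}/\lambda$ over $j\in U_s$, with $X_s=0$ if $U_s$ is empty. By (2), a purchase of $z$ by facility $i$ in phase $s$ costs
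$$z\Big(f_i+\sum_{j\in T_i}c_{ij}\Big)\le\theta_s\,z|T_i| ,$$
and $z|T_i|$ is the total gain that this purchase creates. By Lemma 5.2, phase $s$ therefore costs at most
$$\theta_s\sum_{j\in U_s}G_{j,s}=\lambda R^{1/h}\,\theta_{s-1}|U_s|\,X_s\le(mR)^{1/h}\,\mathrm{OPT}\cdot X_s .$$

By convexity and Lemma 5.3, $\mathbb E[2^{X_s}]\le4$ conditioned on any history before phase $s$. That history determines $X_1,\dots,X_{s-1}$. Hence $X=X_1+\dots+X_h$ satisfies
$$\mathrm{ALG}\le(mR)^{1/h}\,\mathrm{OPT}\cdot X\qquad\text{and}\qquad\mathbb E\big[2^X\big]\le4^h .$$
Jensen's inequality gives $\mathbb E[X]\le2h$. This proves claim 2, and also claim 1, where $X$ is deterministic. Markov's inequality gives $\Pr[2^X>n4^h]\le1/n$, which proves claim 3. □

The trade-off of [11] is a special case.

**Corollary 5.5.** *In the model of Section 3, let $k\ge1$ be an integer and let all connection costs be at least 1. In $O(k)$ rounds, (LP) can be approximated deterministically within $O(\sqrt k(m\rho)^{1/\sqrt k})$. In $O(k)$ rounds, facility location can be approximated within*
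$$O\big(\sqrt k\,(m\rho)^{1/\sqrt k}\log(m+n)\big),$$
*both in expectation and with probability at least $1-1/n$. For arbitrary non-negative costs, the same statements hold with $n$ in place of $\rho$.*

*Proof.* Apply Theorem 5.4 with $h=\lceil\sqrt k\,\rceil\le2\sqrt k$, which takes at most $8k+2$ rounds. Since $mR\ge1$, we have $(mR)^{1/h}\le(mR)^{1/\sqrt k}$. Moreover, $2h+\log_2n=O(\sqrt k\log(m+n))$. Take $R=\min\{n,\rho\}$ for the first two statements and $R=n$ for the last. □

The corollary contains the fractional, expected and high probability approximation bounds of [11] (Theorems 5.10, 6.1 and 6.2 there), as well as the bound for arbitrary coefficients in Section 7 of that paper.

## 6. CONCLUSIONS

The trade-off of Moscibroda and Wattenhofer rests on two facts. The optimum can pay the previous price for every uncovered client, and geometric sampling rarely charges a client much more than $m^{1/h}$ times. Stating the second fact as an exponential moment bound yields the fractional, expected and high probability guarantees together.

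We have not treated the fault-tolerant variant sketched in [11], and our integral algorithm is randomized. Its $h^2$ steps arise because the sampling schedule restarts at every price. We do not know whether the ratio $h^{O(1)}(mn)^{O(1/h)}$ can be reached in $O(h)$ rounds in this model.
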